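# Bulow–Klemperer with a Fraction of a Trader: Recruitment Rates in Large Double Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many traders must be added to a double auction so that a truthful, budget-balanced, prior-independent mechanism matches the first-best gains from trade of the original market. Babaioff, Goldner, and Gonczarowski showed that one buyer suffices when all values are i.i.d. Cai, Liaw, Mehta, and Zhao showed that a constant number of traders suffices when the buyers' distribution stochastically dominates the sellers'.

We allow the designer to recruit by lottery, from either side, and show that the expected number of recruits can then tend to zero. Let the short side have $n\ge2$ traders and the long side $m$. With i.i.d. values, it suffices to recruit a single trader with probability $O(1/\sqrt m)$. Under stochastic dominance, the expected number of recruits can vanish if and only if $m-n\to\infty$, and for $m\le2n$ its optimal order is $1/\sqrt{m-n+1}$. This result uses a new deterministic, anonymous variant of trade reduction.

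In both settings we determine the optimal expected number of recruits up to a universal constant whenever $n\ge\ln m$. The matching lower bounds hold for all dominant-strategy, individually rational, budget-balanced mechanisms, even randomized ones that know the distributions.

## 1 Introduction

A market designer who does not know the distribution of values can try to make up for it by attracting more participants. Bulow and Klemperer [1996] showed how cheap this can be. For i.i.d. regular bidders, a second-price auction with one more bidder earns as much as the optimal auction of Myerson [1981]. A bound of one participant looks like the end of the matter. This paper shows that large two-sided markets often need much less.

**Two-sided markets:** In a double auction, $n$ sellers each hold one of $n$ identical items, and $m$ buyers each want one. Efficient trade cannot in general be implemented without a subsidy [Myerson and Satterthwaite, 1983]. Babaioff, Goldner, and Gonczarowski [2020] (henceforth BGG) asked whether recruiting can pay for the resulting loss. They analyzed Buyer Trade Reduction (BTR), a variant of the mechanism of McAfee [1992], and its mirror image, Seller Trade Reduction (STR).

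Their main theorem states that when all values are i.i.d., BTR with one extra buyer attains the first-best expected gains from trade (GFT) of the original market. If the buyers' distribution only first-order stochastically dominates (FSD) the sellers', they showed that no fixed number of extra buyers works for all market sizes. Cai, Liaw, Mehta, and Zhao [2024] (henceforth CLMZ) proved that a fixed number does work if both sides may be recruited.

**Recruiting by lottery:** A platform that runs its market every day need not recruit every day. We therefore let the designer toss coins, before any bids are seen, to decide whom to recruit, and we charge her the expected number of recruits.

The usual estimates suggest that this saves little. With $q$ efficient trades, trade reduction can lose a $1/q$ fraction of the GFT, and one recruit typically adds a fraction of the same order. The saving comes from the randomness of $q$. A large loss requires the last efficient trade to fall next to a large gap in the values, and sampling noise can make this unlikely for every distribution.

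**A refined mechanism:** For i.i.d. values this reasoning applies to BTR itself. Under stochastic dominance it fails for both BTR and STR, because near the margin one side can be much denser than the other. We introduce *Refined Trade Reduction* (RTR). Like STR, it first tries the bid of the best excluded seller as a price. If at least two of the efficient buyers reject that price, it tries the bid of the best excluded buyer. Requiring two rejections prevents any single buyer from triggering the lower price.

### 1.1 Our Results

By symmetry (Appendix A) we take $n\le m$, and we write $L=\ln(2m/n)$. The *recruitment rate* is the least expected number of recruits with which some robust (truthful, individually rational, budget-balanced, prior-independent) mechanism matches the original first best for all distributions in a given class. Values are independent and have finite means.

| Distributions | Market | Earlier bound | Recruitment rate |
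|---|---|---|---|
| $F_B=F_S$ | $n\ge2$ | $1$ (BGG) | $O(1/\sqrt m)$ |
| $F_B=F_S$ | $n\ge\ln m$ | $1$ (BGG) | $\Theta(\sqrt{nL}/m)$ |
| $F_B$ FSD $F_S$ | $m\le2n$ | $O(1)$ (CLMZ) | $\Theta(1/\sqrt{m-n+1})$ |
| $F_B$ FSD $F_S$ | $m\ge2n$, $n\ge\ln m$ | $O(1)$ (CLMZ) | $\Theta(\min\{1,n^2/m\}\sqrt{L/n})$ |
| $F_B$ FSD $F_S$ | $2\le n<\ln m$ | $O(1)$ (CLMZ) | $O(1/\sqrt m)$ |
| either | $n=1$ | $O(1)$ | $\Theta(1)$ |

*Table 1: Recruitment rates with $n$ sellers and $m\ge n$ buyers. All hidden constants are universal.*

**Buyers and sellers from one population:** Our first result keeps the assumption, the benchmark, and the mechanisms of BGG's theorem. It never recruits more than one trader, and in a large market it usually recruits nobody.

**Theorem 1.1** (See Theorems 3.1 and 3.4 and Corollary 5.2). *Let $2\le n\le m$ and $F_B=F_S$. Recruiting one trader, from a random side, with probability $O(1/\sqrt m)$ lets trade reduction match the original first-best GFT. If $n\ge\ln m$, the recruitment rate is $\Theta(\sqrt{nL}/m)$, and trade reduction attains it.*

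Access to both sides matters. When the sides have comparable sizes, a lottery confined to one side needs $\Omega(1)$ expected recruits (Proposition 3.5).

**Buyers who dominate the sellers:** With two distributions, the rate depends on the imbalance of the market. Balanced markets need $\Theta(1)$ recruits at every size, but any growing imbalance drives the rate to zero.

**Theorem 1.2** (See Theorems 4.2 and 4.3 and Corollary 5.2). *Let $F_B$ FSD $F_S$. For $\ln m\le n\le m$, the recruitment rate is*
$$\Theta\left(\min\Big\{1,\frac{n^2}{m}\Big\}\sqrt{\frac{L}{\min\{n,\,m-n+1\}}}\right),$$
*and a deterministic anonymous mechanism attains it. Along any sequence of markets with $n\le m$, the rate tends to zero if and only if $m-n\to\infty$ and eventually $n\ge2$.*

We have not optimized constants, and where our bounds are of constant order we fall back on BGG and CLMZ. For a very small short side, our upper and lower bounds differ by a factor of order $(m/n)^{1/n}$.

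**Open Problem.** Determine the recruitment rates for $2\le n\ll\ln m$.

Proofs omitted from the main text appear in the appendices.

### 1.2 Additional Related Work

**Bulow–Klemperer-style results:** BGG and CLMZ are the closest works. We take from BGG the comparison through the optimum of the augmented market, the coupling by quantiles, and the reflection that exchanges the sides. Both papers recruit a fixed number of traders, and a bound of that form cannot go below one. For revenue in one-sided markets, see Eden et al. [2017] and Babaioff, Feng, and Luo [2026].

**Variants of trade reduction:** Babaioff and Nisan [2004] randomize between trade reduction and VCG to balance the budget on average over the prior. Segal-Halevi, Hassidim, and Aumann [2016] exclude a random trader to obtain strong budget balance. Our mechanisms are deterministic, and only the recruiting is random.

**Large markets and approximation:** Rustichini, Satterthwaite, and Williams [1994] prove rates of convergence to efficiency for fixed smooth distributions. Our bounds are uniform over distributions, which may have atoms and may change with the market size. In bilateral trade, prior-dependent Bayesian mechanisms obtain a constant fraction of the first best [Deng et al., 2022; Liu et al., 2026], whereas we ask for all of it. Writing the GFT as an integral over thresholds is standard; see McAfee [2008], who also introduced the median condition used below.

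## 2 Preliminaries

### 2.1 Model

**Setting:** The market $(n,m)$ has $n$ sellers with values drawn from $F_S$ and $m$ buyers with values drawn from $F_B$. All values are independent real numbers with finite means. We say that $F_B$ FSD $F_S$ if $F_B(t)\le F_S(t)$ for all $t$. This implies the *median condition*: for some $\mu$, a buyer's value is at least $\mu$ with probability at least $1/2$, and a seller's value is at most $\mu$ with probability at least $1/2$.

**Gains from trade:** An allocation selects the $n$ traders who end up with items. Its GFT is their total value minus the total value of the sellers. Sort the values as $b^{(1)}\ge\dots\ge b^{(m)}$ and $s^{(1)}\le\dots\le s^{(n)}$, with $b^{(m+1)}=-\infty$ and $s^{(n+1)}=\infty$. The first best trades the first $q$ pairs, where $q$ is the largest index with $b^{(q)}\ge s^{(q)}$, or $0$ if there is none. We write $\mathrm{OPT}(n,m)$ for its expected GFT and $M(n,m)$ for that of a mechanism $M$.

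**Mechanisms:** Utilities are quasi-linear and are measured relative to not participating. A mechanism is *feasible* if truthful bidding is a dominant strategy, truthful traders have nonnegative utility, and no bid profile produces a deficit. For randomized mechanisms these conditions need only hold in expectation over the mechanism's coins. A feasible mechanism is *robust* if it does not depend on the distributions.

**Lotteries:** A *lottery* is a random pair $(\ell,k)$ of nonnegative integers, independent of the values. Its *cost* is $\mathbb E[\ell+k]$. A lottery and a mechanism $M$ *cover* $(F_S,F_B)$ if
$$\mathbb E\,[M(n+\ell,m+k)]\ge\mathrm{OPT}(n,m).$$
For nonnegative values this implies the same inequality for welfare. For $\varepsilon\le1/2$, the *$\varepsilon$-lottery* adds one buyer with probability $\varepsilon$, one seller with probability $\varepsilon$, and nobody otherwise.

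The rate $R_{\rm iid}(n,m)$ is the infimum cost of a lottery that, with a single robust mechanism, covers all pairs with $F_B=F_S$. The rate $R_{\rm fsd}(n,m)$ is defined in the same way for all pairs with $F_B$ FSD $F_S$.

### 2.2 Specific Mechanisms

If $q=0$, the following mechanisms do nothing. Otherwise they trade the first $q-1$ pairs, and either trade or *reduce* the $q$th pair. Trading agents pay or receive their critical bids, and the others pay nothing.

**BTR** trades the $q$th pair if $s^{(q)}\le b^{(q+1)}$.

**STR** trades it if $s^{(q+1)}\le b^{(q)}$.

**RTR** trades it if either of the following holds:

- (a) $s^{(q+1)}\le b^{(q)}$;
- (b) $q\ge2$, $b^{(q-1)}<s^{(q+1)}$, and $s^{(q)}\le b^{(q+1)}$.

All three are deterministic, robust, and anonymous (identities only break ties). BGG prove this for BTR and STR, and Appendix B proves it for RTR. We use two earlier theorems.

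- **BGG, Theorem 3.1.** If $F_B=F_S$, then $\mathrm{BTR}(n,m+1)\ge\mathrm{OPT}(n,m)$.
- **CLMZ, Theorem 1.1.** There is a universal integer $c$ such that $\mathrm{STR}(n+c,m+c)\ge\mathrm{OPT}(n,m)$ whenever $n\le m$ and $F_B$ FSD $F_S$.

### 2.3 Additional Notation

The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide universal positive constants. For $n\le m$, put $L=\ln(2m/n)$, $K=(m/n)^{1/n}$, and
$$\Phi_{\rm iid}=\frac nm\min\Big\{1,\sqrt{\frac Ln}\Big\},\qquad
\Phi_{\rm fsd}=\min\Big\{1,\frac{n^2}m\Big\}\min\Big\{1,\sqrt{\frac{L}{\min\{n,m-n+1\}}}\Big\}.$$
If $n\ge\ln m$, then $K\le e$ and both square roots are bounded, so $\Phi_{\rm iid}$ and $\Phi_{\rm fsd}$ have the orders stated in Theorems 1.1 and 1.2.

**Thresholds:** For a threshold $t$, let $B$ count the buyers with value above $t$, and let $S$ count the sellers with value at most $t$. They are independent binomials with success probabilities $p=1-F_B(t)$ and $\sigma=F_S(t)$. Stochastic dominance gives $\sigma\ge1-p$.

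We have $s^{(j)}\le t<b^{(j)}$ exactly when $j\le\min\{B,S\}$, so $\mathrm{OPT}(n,m)=\int\mathbb E\min\{B,S\}\,dt$. The value of an extra buyer plus the value of an extra seller is therefore
$$G:=\mathrm{OPT}(n,m+1)+\mathrm{OPT}(n+1,m)-2\,\mathrm{OPT}(n,m)=\int G_t\,dt,$$
where
$$G_t=p\Pr[B<S]+\sigma\Pr[B>S].$$
The *loss* of a mechanism is $\Lambda=\mathrm{OPT}(n,m)-M(n,m)$. For the three mechanisms above, $\Lambda=\int\Lambda_t\,dt$, where $\Lambda_t$ is the probability that the $q$th pair is reduced and $s^{(q)}\le t<b^{(q)}$. We call this event a *loss at $t$*.

## 3 Buyers and Sellers from the Same Distribution

### 3.1 A Positive Result

**Theorem 3.1.** *For all $1\le n\le m$, there is a lottery of cost $\lesssim K\Phi_{\rm iid}$ that recruits at most one trader and covers every pair with $F_B=F_S$. The mechanism is BTR, except that STR is used if the recruit makes the sellers outnumber the buyers.*

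The following lemma, which we also use in Section 4, reduces the theorem to a comparison of $\Lambda$ with $G$.

**Lemma 3.2.** *Suppose that $F_B=F_S$, or that $n<m$ and the median condition holds.*

1. *For every $t$, $G_t\ge\min\{p,\sigma\}/4$.*
2. *Let $\varepsilon\le1/2$. Suppose that $\Lambda\le\varepsilon G/5$ in each of the markets $(n,m)$, $(n,m+1)$, and $(n+1,m)$, with both quantities computed in that market. Then the $\varepsilon$-lottery and the mechanism cover $(F_S,F_B)$.*

**Proposition 3.3.** *If $2\le n\le m$ and $F_B=F_S$, then BTR satisfies $\Lambda_t\lesssim K\Phi_{\rm iid}\,G_t$ for every $t$.*

The idea is as follows. Let $X$ be the number of traders above $t$. BTR is unlikely to lose at $t$ unless $X$ is very close to $n$. An extra buyer can help whenever $X<n$, and an extra seller can help whenever $X>n$. The proof thus compares a few point probabilities of a binomial with a weighted sum of its two tails.

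### 3.2 Negative Results

**Theorem 3.4.** *For all $1\le n\le m$, there is a distribution $F$ such that every lottery that covers $(F,F)$ with a feasible mechanism costs $\gtrsim\Phi_{\rm iid}$.*

The distribution is fixed first, so the lottery and the mechanism may depend on it. The same holds in the next statement.

**Proposition 3.5.** *Let $1\le n\le m$, and allow any feasible mechanism. For some i.i.d. distribution, every covering lottery that recruits only buyers costs $\gtrsim1$. For some i.i.d. distribution, every covering lottery that recruits only sellers costs $\gtrsim n/m$.*

## 4 Buyers Who Stochastically Dominate the Sellers

### 4.1 Negative Results

We first show why a new mechanism is needed.

**Proposition 4.1.** *There is a pair with $F_B$ FSD $F_S$ such that, for $m=2n$ and all large $n$, every lottery that covers it with BTR or with STR costs $\gtrsim1$.*

The bound that applies to all mechanisms is much smaller. For $m=2n$ it is of order $1/\sqrt n$.

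**Theorem 4.2.** *For all $1\le n\le m$, there is a pair with $F_B$ FSD $F_S$ such that every lottery that covers it with a feasible mechanism costs $\gtrsim\Phi_{\rm fsd}$.*

### 4.2 A Positive Result

**Theorem 4.3.** *For all $1\le n\le m$, a lottery of cost $\lesssim K\Phi_{\rm fsd}$ and a deterministic anonymous robust mechanism cover every pair with $F_B$ FSD $F_S$. If $K\Phi_{\rm fsd}$ is below a universal constant, the lottery recruits at most one trader. If in addition $m<8n^2$, the median condition can replace stochastic dominance.*

The proof uses RTR unless sellers are very scarce, in which case it uses BTR.

**Proposition 4.4.** *If $2\le n<m\le8n^2$ and the median condition holds, then RTR satisfies $\Lambda_t\lesssim\Phi_{\rm fsd}\,G_t$ for every $t$.*

**Proposition 4.5.** *If $n\ge2$, $m\ge8n^2$, and $F_B$ FSD $F_S$, then BTR satisfies $\Lambda_t\lesssim K\Phi_{\rm fsd}\,G_t$ for every $t$.*

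To see what RTR gains, fix the sellers' values and suppose that $B>S$. STR loses at $t$ whenever fewer than $S$ buyers accept the price $s^{(S+1)}$. RTR loses only when exactly $S-1$ buyers accept it. The refinement thus replaces a tail probability by a point probability.

## 5 One Seller, and When the Rate Vanishes

Without knowledge of the prior, a vanishing rate requires two traders on each side.

**Proposition 5.1.** *For every $m\ge1$, $R_{\rm fsd}(1,m)\ge R_{\rm iid}(1,m)\gtrsim1$.*

**Corollary 5.2.** *For $2\le n\le m$,*
$$K\Phi_{\rm iid}\lesssim m^{-1/2},\qquad K\Phi_{\rm fsd}\lesssim(m-n+1)^{-1/2}+m^{-1/4}\sqrt{\ln m},$$
*and $K\Phi_{\rm fsd}\lesssim m^{-1/2}$ if also $n<\ln m$. Along any sequence of markets with $1\le n\le m$:*

- *$R_{\rm iid}\to0$ if and only if $m\to\infty$ and eventually $n\ge2$;*
- *$R_{\rm fsd}\to0$ if and only if $m-n\to\infty$ and eventually $n\ge2$.*

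*Proof.* If $2\le n<\ln m$, both products are at most $n^2m^{1/n-1}$. This equals $4m^{-1/2}$ for $n=2$ and is at most $m^{-2/3}\ln^2m$ for $n\ge3$.

If $n\ge\ln m$, then $K\le e$, and $nL\lesssim m$ gives the first bound. For the second, $\Phi_{\rm fsd}\lesssim(m-n+1)^{-1/2}$ when $m<2n$. When $m\ge2n$, use $L\le\ln m$ and $\min\{1,n^2/m\}/\sqrt n\le m^{-1/4}$.

Theorems 3.1 and 4.3 now give the "if" statements. The converses follow from Proposition 5.1 and Theorems 3.4 and 4.2, because $\Phi_{\rm iid}$ is bounded away from zero for bounded $m$, and $\Phi_{\rm fsd}$ is bounded away from zero for bounded $m-n$. ∎

## 6 Concluding Remarks

When recruits are counted in expectation and may come from either side, the constants of BGG and CLMZ give way to rates that vanish in the markets identified by Corollary 5.2. For $n\ge\ln m$, knowing the prior improves the worst-case rate by at most a constant factor. Our lower bounds use dominant strategies and budget balance at every profile. It would be interesting to find the rates under Bayesian versions of these constraints, and in markets with restrictions on who may trade with whom.

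## Appendix A. More Sellers than Buyers

Following BGG (Proposition A.1), replace each value $v$ by $1-v$ and exchange the roles of buyers and sellers. This maps the market $(n,m)$ to $(m,n)$ and exchanges BTR with STR. It preserves GFT, $G$, $\Lambda$, feasibility, equality of the distributions, stochastic dominance, and the median condition. All our results therefore transfer to markets with more sellers than buyers. Our hard instances are supported on $[0,1]$, so they remain nonnegative after reflection.

## Appendix B. Feasibility of Refined Trade Reduction

**Proposition B.1.** *RTR is robust.*

*Proof.* Rank the traders by bid, breaking ties first in favor of buyers and then by identity. The *candidates* are the $q$ buyers among the top $n$ traders and the $q$ sellers outside the top $n$. The lowest candidate buyer and the highest candidate seller are *marginal*.

Fix the bids of all but one trader. As long as she is a candidate, the set of candidates does not depend on her bid, and neither do $q$, $b^{(q+1)}$, and $s^{(q+1)}$.

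Suppose a trading agent bids more competitively. She remains a candidate, and she trades if she is now not marginal. If she is marginal, then she was marginal before. In that case the only change is that $b^{(q)}$ rose or $s^{(q)}$ fell, which preserves (a) and (b). The allocation is thus monotone, so critical-bid payments make it truthful and individually rational.

It remains to check the budget. To stay a candidate, a buyer must bid at least $\max\{s^{(q)},b^{(q+1)}\}$ and a seller at most $s^{(q+1)}$. The critical bids obey the same bounds.

- Suppose (a) holds. A buyer who bids below $s^{(q+1)}$ and remains a candidate becomes marginal. All other candidate buyers still bid at least $s^{(q+1)}$, so (a) and (b) both fail. Buyers therefore pay at least $s^{(q+1)}$, and sellers receive at most that.
- Suppose (b) holds, so that (a) fails. A seller who bids above $b^{(q+1)}$ and remains a candidate becomes marginal, and both conditions fail. Sellers therefore receive at most $b^{(q+1)}$, and buyers pay at least that.
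- Suppose neither holds. A trading seller who bids above $s^{(q)}$ and remains a candidate becomes marginal, and both conditions still fail. Sellers therefore receive at most $s^{(q)}$, and buyers pay at least that. ∎

## Appendix C. Lemmas on the Binomial Distribution

Let $X\sim\mathrm{Bin}(N,p)$ have mass function $f$, and let $1\le r<N$ be an integer. We take $0<p<1$, since otherwise $f$ vanishes on $\{1,\dots,N-1\}$ and the upper bounds below are trivial. Put
$$a=\frac rN,\qquad V=\min\{r,N-r\},\qquad\rho=\frac{p(1-a)}{a(1-p)}.$$
We use the following standard facts, where $\mathrm{KL}$ is binary relative entropy.

**(F1)** By Stirling's formula, $f(r)\asymp V^{-1/2}e^{-N\,\mathrm{KL}(a\|p)}$. As a function of $p$, $f(r)$ increases on $[0,a]$. Also, $0\le\mathrm{KL}(a\|p)\le(a-p)^2/(p(1-p))$.

**(F2)** If $p=za$ with $z\le1$, Chernoff's bound gives $\Pr[X\ge r]\le e^{-N\,\mathrm{KL}(a\|p)}\le(ze^{1-z})^r$. If $p\ge a$, then $\Pr[X\ge r]\ge1/2$, since an integer mean of a binomial is also its median [Kaas and Buhrman, 1980].

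**(F3)** For all integers $i$, $f(r+i)\le\rho^if(r)$. For $|i|\le\sqrt V$, $f(r+i)\ge\rho^if(r)/(2e)$. Moreover, $f(r)\le1/2$.

To verify (F3), note that for $0\le i\le N-r$,
$$\frac{f(r+i)}{f(r)}=\rho^i\prod_{j=1}^i\frac{1-(j-1)/(N-r)}{1+j/r}.$$
For $i\le\sqrt V$, the numerators multiply to at least $1/2$ and the denominators to at most $e$. Negative $i$ is symmetric. Taking $i=\pm1$ gives $f(r-1)f(r+1)\ge f(r)^2/4$. Hence $f(r-1)+f(r+1)\ge f(r)$, and so $f(r)\le1/2$.

Define
$$\psi(r,N)=(N/r)^{1/r}\min\Big\{1,\sqrt{\ln(2N/r)/V}\Big\},$$
and note that $\psi(r,N)\gtrsim V^{-1/2}$.

**Lemma C.1.** *We have $f(r)\lesssim\psi(r,N)\big(\Pr[X>r]+p\Pr[X<r]\big)$. If $r\le N/2$, the same holds with $(1-p)\Pr[X>r]$ in place of $\Pr[X>r]$.*

*Proof.* If $p\ge a$, then $\rho\ge1$, and (F3) gives $\Pr[X>r]\gtrsim\sqrt V\rho f(r)$. Since $(1-p)\rho\ge1-a$, both claims follow.

If $p<a$ and $a>1/2$, then (F3) gives $p\Pr[X<r]\gtrsim\sqrt V(p/\rho)f(r)$. This suffices because $p/\rho\ge a$.

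It remains to treat $p=za$ with $z<1$ and $a\le1/2$. Here $V=r$ and $1-p\ge1/2$. Let $z_0\in(0,1)$ solve $(z_0e^{1-z_0})^r=a$. Then $1/z_0\le ea^{-1/r}$. The inequality $\ln z_0+1-z_0\le-(1-z_0)^2/2$ gives $1-z_0\le\min\{1,\sqrt{2\ln(1/a)/r}\}$. Therefore
$$\frac{1-z_0}{z_0}\lesssim\psi(r,N),\qquad\frac1{z_0\sqrt r}\lesssim\psi(r,N).\tag{1}$$

Suppose $z\le z_0$. Then $\Pr[X<r]\ge1-a\ge1/2$ by (F2). By (F1) and (F2),
$$f(r)\lesssim\frac{(ze^{1-z})^r}{\sqrt r}\le\frac{ez\,(z_0e^{1-z_0})^{r-1}}{\sqrt r}\le\frac{ep}{z_0\sqrt r},$$
and (1) finishes this case.

Suppose $z>z_0$. Put $J=\lfloor\sqrt r\rfloor$ and
$$x=\frac1\rho-1=\frac{1-z}{z(1-a)}\le\frac{2(1-z_0)}{z_0}.$$
By Bernoulli's inequality, $\sum_{i=1}^J\rho^i=(1-(1+x)^{-J})/x\ge(1/J+x)^{-1}$. So (F3) gives $f(r)\lesssim(1/J+x)\Pr[X>r]$, and (1) applies again. ∎

In the next two lemmas, $r=n\le N/2$.

**Lemma C.2.** *Let $n\ge2$ and $\kappa>0$, and put $T(\kappa)=\sum_{j=1}^n\kappa^{n+1-j}f(j)$.*

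1. *If $\kappa\le7\rho/8$, then $T(\kappa)\le8\kappa f(n)$.*
2. *If $\kappa\le\theta\le3/4$ and $p\le\theta a$, then $T(\kappa)\lesssim\theta^2Np\,n^{-3/2}$.*

*Proof.* Part 1 follows from (F3) by summing a geometric series. For part 2,
$$T(\kappa)\le\theta^{n+1}\,\mathbb E[X\theta^{-X}]=Np\,\theta^n\Big(1-p+\frac p\theta\Big)^{N-1}\le Np\,(\theta e^{1-\theta})^n.$$
Since $\theta e^{1-\theta}\le\min\{e\theta,\,0.97\}$, the last power is at most $(e\theta)^2\,0.97^{n-2}\lesssim\theta^2n^{-3/2}$. ∎

**Lemma C.3.** *Let $n\le m\le N\le2m$, $\delta=\frac14\min\{1,\sqrt{L/n}\}$, and $p=(1-\delta)a$. Then $f(n)\gtrsim\delta p$ and $1/2\le\rho\le1-\delta$.*

*Proof.* By (F1), $N\,\mathrm{KL}(a\|p)\le\frac83n\delta^2\le L/6$, so $f(n)\gtrsim n^{-1/2}e^{-L/6}$. On the other hand, $p\le n/m=2e^{-L}$, so $\delta p\le\sqrt{L/n}\,e^{-L}$. This proves the first claim. With $z=1-\delta\ge3/4$, the ratio $\rho=z(1-a)/(1-za)$ lies between $z/(2-z)$ and $z$. ∎

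## Appendix D. Lemmas for the Lower Bounds

Call a profile of the market $(n,m)$ *critical* if exactly $n$ traders have value $1$ and the rest have value $0$. It has the same number $h$ of buyers with value $1$ and sellers with value $0$. Its $2h$ *perturbations* are obtained by moving one such buyer to $1/3$ or one such seller to $2/3$. The next lemma is a discrete form of the rent argument of Myerson and Satterthwaite.

**Lemma D.1.** *Suppose every perturbation is at least $\eta$ times as likely as its critical profile. Then every feasible mechanism has $\Lambda\ge\frac\eta6\,\mathbb E[h\cdot\mathbf 1\{\text{critical}\}]$.*

*Proof.* Fix a critical profile. Let $x_i$ be the probability that the moved trader trades in the $i$th perturbation. By individual rationality at that perturbation, she can secure utility at least $\frac23x_i$ at the critical profile by misreporting.

At the critical profile all utilities are nonnegative, and by budget balance they sum to at most $h$. Hence $\sum_ix_i\le3h/2$, that is, $\sum_i(1-x_i)\ge h/2$.

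At a perturbation, any allocation in which the moved trader does not trade loses at least $1/3$. Each perturbation arises from only one critical profile, so we can sum these losses. ∎

**Lemma D.2.** *Suppose values lie in $[0,1]$ and a mechanism has loss $\Lambda$ in the market $(n,m)$. Then every covering lottery costs at least $\frac12\min\{1,\Lambda/D\}$, where*
$$D=\int_0^1\big(p+\Pr[B>S]\big)\,dt.$$
*If only sellers are recruited, the integrand may be replaced by $\Pr[B>S]$. If only buyers are recruited, it may be replaced by $p\Pr[B<S]$.*

*Proof.* Add the sellers first. Each raises $\min\{B,S\}$ by at most one, and only if $B>S$ originally. Each buyer added afterwards raises its expectation by at most $p$. If no seller was added, each buyer raises it by at most $p\Pr[B<S]$. Thus $\mathrm{OPT}(n+\ell,m+k)\le\mathrm{OPT}(n,m)+(\ell+k)D$.

A lottery of cost $R\le1/2$ recruits nobody with probability at least $1/2$. Covering therefore requires $RD\ge\Lambda/2$. ∎

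## Appendix E. Missing Proofs from Section 3

**Proof of Lemma 3.2.** Part 1 follows once we show that $\Pr[B=S]\le3/4$.

If $F_B=F_S$, then $B=S$ means that exactly $n$ of the $n+m$ traders lie above $t$. This has probability at most $1/2$ by (F3).

Otherwise $S\le n<m$, and $\Pr[B=j]\le1/2$ for $1\le j\le n$ by (F3). If $t<\mu$, this bound also holds for $j=0$. If $t\ge\mu$, then $\Pr[S=0]\le1/2$. In both cases $\Pr[B=S]\le3/4$.

For part 2, adding a buyer does not raise $\Pr[B<S]$, and it raises $\Pr[B>S]$ by at most $p$. So it raises $G_t$ by at most $p\sigma\le4G_t$. The same holds for adding a seller. Each of the three losses is therefore at most $\varepsilon G$, with $G$ computed in the market $(n,m)$. The $\varepsilon$-lottery raises the expected first best by exactly $\varepsilon G$. ∎

**Proof of Proposition 3.3.** Let $X=B+n-S$ be the number of traders above $t$. We use Appendix C with $N=n+m$ and $r=n$, so $a\le1/2$. We have
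$$G_t=p\Pr[X<n]+(1-p)\Pr[X>n].$$
Since $a\psi(n,N)\asymp K\Phi_{\rm iid}$, it suffices to show that $\Lambda_t\lesssim a\psi(n,N)G_t$.

Generate the values from independent uniform quantiles, and rank the traders by decreasing quantile. This ranking is uniformly random and independent of $X$.

A loss at $t$ means that $q\ge1$ and $b^{(q+1)}<s^{(q)}\le t<b^{(q)}$. Then $1\le B=q\le S$, so $1\le X\le n$. The $n+1-X$ sellers $s^{(q)},\dots,s^{(S)}$ have values at most $t$ and strictly exceed every buyer whose value is at most $t$. Hence positions $X+1,\dots,n+1$ are all held by sellers. Given $X$, this has probability at most $a^{n+1-X}$. So $\Lambda_t\le T(a)$.

If $p\le\frac32a^2$, Lemma C.2(2) with $\theta=\frac32a$ gives $\Lambda_t\lesssim pa/\sqrt n$. This suffices, because $G_t\ge p/4$ by Lemma 3.2.

If $p>\frac32a^2$, then
$$\rho\ge\frac{3a(1-a)}{2-3a^2}\ge\frac87a.$$
The second inequality is equivalent to $24a^2-21a+5\ge0$, which holds because the discriminant is negative. Lemmas C.2(1) and C.1 now give $\Lambda_t\le8af(n)\lesssim a\psi(n,N)G_t$. ∎

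**Proof of Theorem 3.1.** Let $\varepsilon=CK\Phi_{\rm iid}$ for a large universal constant $C$. If $\varepsilon>1/2$, recruit one buyer and apply the theorem of BGG. This case includes $n=1$.

Otherwise, apply Proposition 3.3 in the three markets of Lemma 3.2. If $n=m$, first reflect the market $(n+1,m)$, which turns STR into BTR. In each of these markets $K\Phi_{\rm iid}$ is at most a constant times its original value. So Lemma 3.2(2) applies when $C$ is large enough. ∎

**Proof of Theorem 3.4.** For $0<P\le1/2$, let $F$ put mass $\eta=P/(4n)$ on each of $1/3$ and $2/3$, mass $P-2\eta$ on $1$, and the rest on $0$. Let $X\sim\mathrm{Bin}(n+m,P)$ count the nonzero values, with mass function $f$.

The profile is critical with probability $f(n)(1-\frac1{2n})^n\ge f(n)/2$. Given this, the mean of $h$ is $nm/(n+m)\ge n/2$. Lemma D.1 gives
$$\Lambda\ge Pf(n)/96.\tag{2}$$
For $t\ge0$ we have $p\le P$, and $B>S$ implies $X>n$. Choose $P=(1-\delta)n/(n+m)$ as in Lemma C.3. By that lemma and (F3),
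$$D\le P+\Pr[X>n]\le P+f(n)/\delta\lesssim f(n)/\delta.$$
By Lemma D.2, the cost is $\gtrsim P\delta\asymp\Phi_{\rm iid}$. ∎

**Proof of Proposition 3.5.** Put $N=n+m$ and $a=n/N$. For lotteries that recruit only sellers, use the preceding distribution with $P=a/2$. Then $\rho\le1/2$, so $D\le\Pr[X>n]\le f(n)$. By (2) and Lemma D.2, the cost is $\gtrsim a\asymp n/m$.

For lotteries that recruit only buyers, put mass $P=2a/(1+a)\le2/3$ on $1$, mass $\eta=1/(12N)$ on each of $1/3$ and $2/3$, and the rest on $0$. Now let $X\sim\mathrm{Bin}(N,P)$ count the values equal to $1$. Given $X=n$, the profile is critical with probability at least $1-6\eta m\ge1/2$. Lemma D.1 gives $\Lambda\ge\eta nf(n)/24\gtrsim af(n)$.

Here $\rho=2$, and for $t<1$ the event $B<S$ implies $X<n$. So (F3) gives $D\le(P+2\eta)\Pr[X<n]\le3af(n)$. Lemma D.2 completes the proof. ∎

## Appendix F. Missing Proofs from Section 4

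**Proof of Proposition 4.1.** Let buyers be uniform on $\{0,1\}$ and sellers uniform on $\{0,1/2\}$. Let $X\sim\mathrm{Bin}(2n,1/2)$ count the buyers with value $1$, and let $Y\sim\mathrm{Bin}(n,1/2)$ count the sellers with value $0$.

BTR loses $1/2$ when $Y<X\le n$, and STR loses at least $1/2$ when $X\ge n$. Each event has probability tending to $1/2$. Apply Lemma D.2 with $D\le2$. ∎

**Proof of Theorem 4.2.** Let $P=n/m$ if $m<2n$. Otherwise let $P=(1-\delta)n/m$, with $\delta$ as in Lemma C.3. Define the distributions as follows.

- A buyer has value $1/3$ with probability $P/(2n)$, value $1$ with probability $P-P/(2n)$, and value $0$ otherwise.
- A seller has value $2/3$ with probability $\eta=\frac12\min\{1/n,P\}$, and value $0$ otherwise.

Stochastic dominance holds because $P-P/(2n)\ge\eta$.

Let $X\sim\mathrm{Bin}(m,P)$ count the buyers with nonzero value, with mass function $f$. The profile is critical with probability $f(n)(1-\frac1{2n})^n(1-\eta)^n\ge f(n)/4$, and then $h=n$. Every perturbation is at least $\eta$ times as likely as its critical profile. By Lemma D.1,
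$$\Lambda\ge\eta nf(n)/24\gtrsim\min\{1,n^2/m\}\,f(n).$$

If $m<2n$, then $D\le2$ and $L\asymp1$. Also $f(n)\gtrsim(m-n+1)^{-1/2}$, by (F1) if $m>n$ and because $f(n)=1$ if $m=n$. Lemma D.2 gives the claim.

If $m\ge2n$, let $W\sim\mathrm{Bin}(n,\eta)$ count the sellers with nonzero value. For $t\ge0$, the event $B>S$ implies $X>n-W$. By (F3) and Lemma C.3,
$$\Pr[X>n-W]\le f(n)\,\frac{\mathbb E[\rho^{1-W}]}{1-\rho}\le\frac{f(n)}\delta\,\mathbb E[2^W]=\frac{f(n)}\delta(1+\eta)^n\le\frac{\sqrt e\,f(n)}\delta.$$
Since also $P\lesssim f(n)/\delta$, we have $D\lesssim f(n)/\delta$. By Lemma D.2, the cost is $\gtrsim\min\{1,n^2/m\}\,\delta\asymp\Phi_{\rm fsd}$. ∎

**Proof of Proposition 4.4.** Write $\Phi=\Phi_{\rm fsd}$. Since $m\le8n^2$, we have $n^{-1/2}\lesssim\Phi\le1$. Let $y$ be the lowest seller value above $t$, or $\infty$ if there is none. Let $Z$ count the buyers with value at least $y$.

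Suppose RTR loses at $t$. Since (a) fails, $s^{(q)}\le t<b^{(q)}<s^{(q+1)}$. Thus $1\le q=S\le B$, $y=s^{(q+1)}$, and $Z\le q-1$. If $B>S$, then $s^{(q)}\le t<b^{(q+1)}$, so the failure of (b) forces $Z=q-1$. A loss at $t$ therefore implies
$$1\le q=S\le B,\qquad\text{and either } B=S\text{ or }Z=S-1.\tag{3}$$

*Small $S$.* Consider losses with $S<n/4+1$. By (3), some buyer lies above $t$ and some seller lies at or below $t$. Take a union bound over the $nm$ choices of this pair.

Since $q<n/4+1$, either fewer than $n/4+1$ of the remaining buyers have value at least $\mu$, or fewer than $n/4+1$ of the remaining sellers have value at most $\mu$. Both counts are independent of the chosen pair and stochastically dominate $\mathrm{Bin}(n-1,1/2)$. By Hoeffding's inequality and Lemma 3.2(1), these losses have probability
$$\lesssim nm\,p\sigma\,e^{-c'n}\lesssim n^3e^{-c'n}G_t\lesssim\Phi\,G_t,$$
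for a universal $c'>0$.

*Large $S$.* Condition on the sellers' values, with $S=r\ge n/4+1$. Let $f$ be the mass function of $B$, and put $g(r)=\Pr[B>r]+p\Pr[B<r]$. Each $j\in\{r-1,r\}$ lies in $[n/4,n]$, so
$$(m/j)^{1/j}\lesssim1,\qquad\ln(2m/j)\le3L,\qquad\min\{j,m-j\}\gtrsim\min\{n,m-n+1\}.$$
Hence $\psi(j,m)\lesssim\Phi$. Applying Lemma C.1 at $r$ and then at $r-1$ gives
$$f(r)\lesssim\Phi\,g(r),\qquad f(r-1)\lesssim\Phi\,\big(f(r)+g(r)\big)\lesssim\Phi\,g(r).\tag{4}$$

The count $Z$ is binomial with $m$ trials and success probability at most $p$. There are two cases.

- If $p\le(r-1)/m$, then $\Pr[Z=r-1]\le f(r-1)\lesssim\Phi\,g(r)$ by (F1) and (4).
- Otherwise, (F2) and (4) give $1/2\le\Pr[B\ge r-1]\le f(r-1)+f(r)+g(r)\lesssim g(r)$. By (F1), $\Pr[Z=r-1]\lesssim\psi(r-1,m)\lesssim\Phi\lesssim\Phi\,g(r)$.

By (3) and (4), the conditional probability of a loss is therefore $\lesssim\Phi\,g(r)$. Finally,
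$$\mathbb E\big[g(S)\mathbf 1\{S\ge n/4\}\big]\le4\,\mathbb E\Big[\frac Sn\mathbf 1\{B>S\}\Big]+p\Pr[B<S]\le4G_t.$$
The last step is Chebyshev's association inequality, using that $S/n$ has mean $\sigma$ and that $\Pr[B>r]$ is nonincreasing in $r$. ∎

**Proof of Proposition 4.5.** We use Appendix C with $X=B$, $N=m$, and $r=n$. Thus $a=n/m$, $na\le1/8$, and $a\le1/16$. Since $na\,\psi(n,m)=K\Phi_{\rm fsd}$, we must show that $\Lambda_t\lesssim na\,\psi(n,m)G_t$.

A loss at $t$ requires that $B=j$ for some $1\le j\le n$, and that at least $k=n+1-j$ sellers strictly exceed $\beta=b^{(j+1)}$. Given the buyers' values, each seller does so with probability $1-F_S(\beta)\le1-F_B(\beta)$.

Given $B=j$, the other $m-j$ buyers have independent quantiles uniform on $[0,1-p]$, and $F_B(\beta)$ is at least the largest of them. So $1-F_B(\beta)$ is stochastically at most $p+Y$, where $Y$ is the minimum of $m-j$ independent uniforms on $[0,1]$. Its moments satisfy
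$$\mathbb E[Y^i]=\frac{i!}{(m-j+1)\cdots(m-j+i)}\le i!\,(2/m)^i.$$
By a union bound and the binomial theorem, the conditional probability of a loss is at most
$$\frac{n^k}{k!}\,\mathbb E[(p+Y)^k]\le n^k(p+2/m)^k.$$
Hence $\Lambda_t\le T(\kappa)$ with $\kappa=np+2a$.

If $p\le8a^2$, then $\kappa\le3a$. Lemma C.2(2) with $\theta=8a$ gives $\Lambda_t\lesssim pa/\sqrt n$. This suffices, because $G_t\ge p/4$ by Lemma 3.2.

Now let $p>8a^2$. Since $\rho\ge p/(2a)$, we have $\kappa/\rho\le2na+4a^2/p\le3/4$. So $\Lambda_t\le8\kappa f(n)$ by Lemma C.2(1). Two cases remain.

If $p\le2a$, then $\kappa\lesssim na$ and $\Pr[S=n]\ge1-np\ge3/4$. Therefore
$$G_t\ge\tfrac34\big(p\Pr[B<n]+(1-p)\Pr[B>n]\big),$$
and Lemma C.1 gives the claim.

If $p>2a$, then $\kappa\le2np$ and $\mathbb E[B]>2n\ge4$. Chernoff's bound gives $\Pr[B>n]\ge1-e^{-1/2}$, so $G_t\gtrsim1-p$. By (F1),
$$\Lambda_t\lesssim np\,f(n)=n(1-p)\,\frac{n+1}{m-n}\,f(n+1)\lesssim(1-p)\,\frac{na}{\sqrt n}\lesssim na\,\psi(n,m)\,G_t.\qquad∎$$

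**Proof of Theorem 4.3.** Let $\varepsilon=CK\Phi_{\rm fsd}$ for a large universal constant $C$. If $\varepsilon>1/2$, apply the theorem of CLMZ. This case includes $n=1$ and $m-n\le1$.

Otherwise, use the $\varepsilon$-lottery. In the resulting market $(n',m')$, run RTR if $m'\le8(n')^2$, and BTR if not. Each of the three possible markets has $2\le n'<m'$, and its value of $K\Phi_{\rm fsd}$ is at most a constant times the original one. Propositions 4.4 and 4.5 therefore verify the hypothesis of Lemma 3.2(2) when $C$ is large enough.

If $m<8n^2$, only RTR is run, so only the median condition is used. ∎

## Appendix G. Missing Proof from Section 5

**Proof of Proposition 5.1.** The first inequality holds because every distribution dominates itself. For the second, fix a robust mechanism and put $\gamma=1/(4m^2)$.

Let $x_i(z)$ be the probability that buyer $i$ wins when she bids $z$ and everyone else bids $0$. By truthfulness, $x_i$ is nondecreasing. With value $H>0$ she can report any $z\in(0,H)$ and obtain utility at least $(H-z)x_i(z)$. Her expected payment at $H$ is therefore at most $H(x_i(H)-x_i(0^+))$, which is $o(H)$ as $H\downarrow0$.

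The other buyers pay at most zero, so the seller, whose value is $0$, receives $o(H)$. Let $y_i(H)$ be her probability of selling if she reports $\gamma H$ instead. That report earns her at least $\gamma Hy_i(H)$, so $y_i(H)\to0$. Fix $H\le1$ such that $y_i(H)\le1/2$ for every $i$.

Let all values be i.i.d., equal to $H$ with probability $\gamma$, to $\gamma H$ with probability $1/(2m)$, and to $0$ otherwise. Consider the $m$ profiles in which one buyer has value $H$, the seller has value $\gamma H$, and everyone else has value $0$. They give
$$\Lambda\ge m\cdot\frac{\gamma}{2m}\Big(1-\gamma-\frac1{2m}\Big)^{m-1}\cdot\frac{(1-\gamma)H}{2}\ge\frac{3\gamma H}{64}.$$

The integrand of $D$ is at most $2$ on $[0,\gamma H)$ and is zero from $H$ on. On $[\gamma H,H)$, the event $B>S$ requires two values equal to $H$, so the integrand is at most $\gamma+\binom{m+1}2\gamma^2\le2\gamma$. Thus $D\le4\gamma H$, and Lemma D.2 shows that every covering lottery costs at least $3/512$. ∎
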